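\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newenvironment{proof}{\emph{Proof:}}{\hspace{\stretch{1}}\rule{1ex}{1ex}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Sharp moment trade-off in the regulation of random nonlinear systems
with time-varying delay and its application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers random strict-feedback systems of order $n\ge2$ with
time-varying delay. The uncertain terms are bounded by functions of the
present and the delayed output, and the noise has a bounded $r$-th moment
($r\ge1$). The question is how many moments the control can keep when $m$
moments of the output are demanded. Let the drift terms grow at most linearly
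and the noise coefficients with power $a\in[0,1]$, and let $m>(1-a)r$ and
$q\ge1$. It is proved that the $m$-th moment of the output and the $q$-th
moment of the control can be kept bounded, for all such plants and noises, if
and only if
\[
\frac1q+\frac{(n-1-na)_+}{m}>\frac nr .
\]
Firstly, sufficiency is obtained with an output feedback controller that knows
neither the nonlinearities, the delay nor the noise level. Secondly, necessity
is proved against all causal controllers with right-continuous control
signals, even if they know the plant and measure its whole state. Finally,
when the growth in the output is arbitrary, a prescribed accuracy is achieved
on every sample path, and the state can be kept mean-square bounded for all
plants and noises exactly when $r>2(n-1)$.
\end{abstract}

\section{Introduction}
A disturbance of finite power is often modeled by a process $\xi$ about which
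only a bound on $\sup_tE|\xi(t)|^r$ is known. Wu \cite{Wu} developed a
Lyapunov theory for nonlinear systems driven by such noise, and it has been
used in backstepping designs such as \cite{ZXWSS}. Yao and Zhang \cite{YZ}
extended the theory to time-varying delays. Assuming a bounded fourth moment,
they designed a linear state feedback for noise coefficients of square-root
growth, and an adaptive output feedback for nonlinearities bounded by smooth
functions of the present and the delayed output.

The second design leaves a question open. Its stated task includes a
mean-square bounded state, but the quantity estimated is a functional of the
backstepping coordinates. The physical states and the control are nonlinear
functions of these coordinates and need not inherit their moments. Moreover,
\cite[Remark 4]{YZ} attributes the fourth moment to the observer and states
that two moments suffice when the state is measured. One may therefore ask:
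\emph{if the noise has $r$ moments and $m$ moments of the output are demanded,
how many moments can the other states and the control have, and does it matter
that only the output is measured?}

The closest positive results that do not need the disturbance level are
deterministic. Funnel control \cite{IRS,BIR} confines the output error to a
prescribed region. For higher relative degree it can do so without output
derivatives \cite{IRT,SB}. Deadzone-adapted control \cite{KKA} assigns the
asymptotic accuracy of strict-feedback systems by state feedback. These works
treat bounded disturbances and establish bounded closed-loop signals. A moment
estimate needs more, namely the power with which the control grows in the
disturbance and the rate at which a past burst is forgotten. On the negative
side, \cite{CK} gives conditions under which constrained inputs cannot
stabilize linear It\^o systems. To the best of the author's knowledge, the
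attainable moment orders have not been determined before.

Several ingredients used below come from earlier work. The barrier gain is the
idea of funnel control \cite{IRS}. Dynamic high-gain scaling with a
non-monotone gain is due to \cite{P,PJ,KK}, and homogeneous output feedback
\cite{APA} supplies the scaling weights. Lining up rare events so that their
effects meet at one instant is a device of Pemantle and Rosenthal \cite{PR}.

The contributions are as follows. Write $x_{n+1}=u$ and let $1\le j\le n$.\\
(1) An output feedback controller is constructed for which every signal is
bounded, path by path, by an explicit power of one fractional integral of the
disturbance (Theorem \ref{th1}).\\
(2) For output-bounded nonlinearities with at most linear drift and noise
coefficients of growth $a\in[0,1]$, and for $m>(1-a)r$ and $q\ge1$, the moments
$E|y|^m$ and $E|x_{j+1}|^q$ can be kept bounded for all plants and noises if
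and only if
\begin{equation}\label{main}
\frac1q+\frac{(j-1-ja)_+}{m}>\frac jr .
\end{equation}
The condition is the same for output feedback with an unknown plant and for
state feedback with a known plant (Theorems \ref{th2} and \ref{th3}).\\
(3) For the plants of \cite[Section V]{YZ}, the state can be kept mean-square
bounded at all times if and only if $r>2(n-1)$, and the state together with
the control if and only if $r>2n$. A prescribed accuracy on every path comes
at no further cost in moments (Theorem \ref{th4}). For bounded noise
coefficients and for arbitrary growth, stationary noise gives the same
thresholds, except possibly in the case of equality (Theorem \ref{th5}).

Section II describes the plants and the controller, and Section III proves the
trade-off. Sections IV and V apply it to regulation with prescribed accuracy
and to stationary noise. Section VI contains examples and Section VII
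concludes.

{\bfseries Notations:} $|\cdot|$ is the Euclidean norm, $s_+=\max\{s,0\}$,
and $\|\chi\|_p=(E|\chi|^p)^{1/p}$ for a random variable $\chi$. The
convolution on $[0,\infty)$ is written $*$, and $\mathbf e_i$ is the $i$-th
basis vector. The letter $C$ denotes a finite constant that is independent of
time and may change from line to line.

\section{Preliminaries}
\subsection{Plants and admissible controllers}
For $n\ge2$ and $t\ge0$, consider
\begin{equation}\label{plant}
\dot x_i=x_{i+1}+f_i+g_i\xi_i\quad(1\le i\le n),\qquad y=x_1,
\end{equation}
where $x_{n+1}=u$. The terms $f_i,g_i$ are Borel functions of
$(t,x(t-\tau(t)),x(t))$. They are locally Lipschitz in the last two arguments,
uniformly for bounded $t$. The delay $\tau(t)$ is any deterministic Borel
function with values in $[0,\tau]$, where $\tau>0$. The initial function
$\varphi\in C([-\tau,0];\mathbb R^n)$ is deterministic. A \emph{plant} is a
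choice of all these data. The noise satisfies the following assumption for
some $r\ge1$.

\textbf{H($r$)}: $\xi$ is a measurable process with piecewise continuous
(in particular, locally bounded) paths, and
$\sup_{t\ge0}E|\xi(t)|^r<\infty$.

\begin{definition}
Put $Y(t)=1+|y(t)|+|y(t-\tau(t))|$. A plant belongs to $\mathcal G_a$,
$0\le a\le1$, if for some constant $\theta$ and all $i$,
\[
|f_i|\le\theta Y,\qquad |g_i|\le\theta Y^a .
\]
It belongs to $\mathcal G_\infty$ if $|f_i|+|g_i|\le\Theta(Y)$ for all $i$ and
some nondecreasing function $\Theta:[1,\infty)\to[0,\infty)$.
\end{definition}

These classes increase with $a$. The plants of \cite[Section V]{YZ} are those
satisfying its assumption H2$'$: $|f_i|$ and $|g_i|$ are bounded by sums of
smooth nonnegative functions of $y(t)$ and of $y(t-\tau(t))$ that vanish at
zero. They belong to $\mathcal G_\infty$.

\begin{definition}\label{adm}
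An \emph{admissible controller} for a plant assigns, measurably, to each
piecewise continuous path $\xi$ a solution $(x,u)$ of \eqref{plant} on
$[0,\infty)$ such that\\
(i) $u$ is right-continuous and locally bounded;\\
(ii) two paths that agree on $[0,t)$ give the same $(x,u)$ on $[0,t]$.
\end{definition}

This covers static, dynamic, delayed and sampled-data state feedback,
whenever the closed loop is globally well posed. The controller may be
tailored to the plant.

\subsection{The output feedback controller}
Choose $\varepsilon>0$, $\rho\ne0$ and $\eta\in(0,\frac12)$ with
\[
\nu:=1+\rho-2\eta>0 .
\]
In particular $\rho>-1$. Let $d=n-1$, and let $S$ be the $d\times d$ matrix
with ones on the superdiagonal and zeros elsewhere. For
$k=(k_2,\dots,k_n)^T$ and $\kappa=(\kappa_2,\dots,\kappa_n)^T$, put
\begin{gather*}
A_c=S-\mathbf e_dk^T,\qquad A_o=S-\kappa\mathbf e_1^T,\\
D=\diag(\eta,1+\eta,\dots,n-2+\eta),\\
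\mathcal A=\begin{pmatrix}A_c&\mathbf e_dk^T\\0&A_o\end{pmatrix},\qquad
\mathcal D=\begin{pmatrix}D&0\\0&D\end{pmatrix}.
\end{gather*}
The next lemma is a form of \cite[Lemma 1]{PJ}. A short proof is given in
Appendix A.

\begin{lemma}\label{gains}
There are $k,\kappa$, a constant $d_0>0$, and an inner product on
$\mathbb R^{2d}$ with norm $\|\cdot\|$, such that for all $\Psi$,
\[
\langle\mathcal A\Psi,\Psi\rangle\le-3\|\Psi\|^2,\qquad
0\le\langle\mathcal D\Psi,\Psi\rangle\le d_0\|\Psi\|^2 .
\]
\end{lemma}

Fix these objects. Take $C_0\ge1$ such that, for all
$X,\mathcal E\in\mathbb R^d$,
\[
|X|\le C_0\|(X,\mathcal E)\|,\qquad
\|(X,\mathcal E)\|\le C_0\frac{|X|+|\mathcal E|}{2+|\kappa|},
\]
and choose positive constants
\begin{equation}\label{cdelta}
c\le\min\Big\{1,\frac1{2d_0},\frac1{1+\rho}\Big\},\qquad
\delta\le\frac{1}{2\cdot3^{1+\rho}C_0^2}.
\end{equation}
Define the output error and the gain that it calls for by
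\[
z=y-y(0)e^{-t},\qquad
\Lambda(z)=\Big(1+\sgn(\rho)\frac{|z|}{\varepsilon}\Big)^{1/\rho}\ge1 .
\]
If $\rho>0$, then $\Lambda$ is defined on $\mathbb R$. If $\rho<0$, it is
defined for $|z|<\varepsilon$ and acts as a barrier. In both cases
\begin{equation}\label{dLam}
\frac{d\Lambda}{d|z|}=\frac{\Lambda^{1-\rho}}{\varepsilon|\rho|}.
\end{equation}
With $\beta=\varepsilon|\rho|/(1+\rho)$, put
\[
v(z)=\delta\int_0^z\Lambda(s)ds=\delta\beta(\Lambda^{1+\rho}-1)\sgn z .
\]
The controller has the states $L,\zeta_2,\dots,\zeta_n$ and is given by
\begin{equation}\label{ctrl}
\begin{cases}
\displaystyle\dot L=cL^2\,\frac{2\Lambda(z)-L}{L-\Lambda(z)},\\[2mm]
\dot\zeta_i=\hat x_{i+1}-\kappa_iL^{i-1}\hat x_2-(i-1)\kappa_iL^{i-2}\dot Lz,\\
\hat x_i=\zeta_i+\kappa_iL^{i-1}z,\qquad 2\le i\le n,\\
\displaystyle u=-k_2L^{n-1}v(z)-\sum_{i=2}^nk_iL^{n+1-i}\hat x_i ,
\end{cases}
\end{equation}
where $\hat x_{n+1}=u$, $L(0)=2$ and $\zeta(0)=0$. It uses only the measured
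output, and $\dot L$ in the second line stands for the right side of the
first. It is locally Lipschitz on the open set where $\Lambda(z)$ is defined
and $L>\Lambda(z)$. Hence, for each path of $\xi$, the closed loop has a
unique maximal solution in that set \cite[Chapter 2]{HVL}.

The gain may rise arbitrarily fast, but it cannot fall fast. Indeed, since
$\dot L=cL^2(\frac{\Lambda}{L-\Lambda}-1)$,
\begin{equation}\label{Ldot}
\dot L\ge-cL^2,\qquad\text{and}\qquad
\dot L\le-\tfrac c2L^2\ \text{ if }L\ge3\Lambda .
\end{equation}

\section{Main results}
The first result is deterministic. Along a solution, put $w_i=f_i+g_i\xi_i$ and
\begin{equation}\label{W}
W(t)=1+|x(0)|e^{-t/2}+\int_0^t\frac{e^{-(t-s)/2}}{(t-s)^{1-\eta}}|w(s)|\,ds .
\end{equation}
The kernel in \eqref{W} is integrable and does not depend on the solution.

\begin{theorem}\label{th1}
Consider a plant in $\mathcal G_\infty$ and a solution of \eqref{plant},
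\eqref{ctrl} on $[0,T_*)$. There is $C$, depending only on the controller,
such that on $[0,T_*)$
\begin{gather}
L\le CW^{1/\nu},\qquad
|x_{j+1}|\le CW^{(j+\rho)/\nu}\quad(1\le j\le n),\label{est1}\\
|z|\le CW^{\rho/\nu}\ \text{ if }\rho>0,\qquad
|z|<\varepsilon\ \text{ if }\rho<0 .\label{est2}
\end{gather}
The bound on $x_{j+1}$ also holds for $\hat x_{j+1}$. If $T_*<\infty$ and $w$
is bounded on $[0,T_*)$, then the solution extends beyond $T_*$.
\end{theorem}

\begin{proof}
Differential inequalities are understood almost everywhere. Put
$\gamma=1+\rho-\eta=\nu+\eta$ and $\bar w=w+y(0)e^{-t}\mathbf e_1$, so that
$\dot z=x_2+\bar w_1$.

\textbf{Step 1} (Scaled variables.) By \eqref{ctrl},
$\dot{\hat x}_i=\hat x_{i+1}+\kappa_iL^{i-1}(\dot z-\hat x_2)$. Thus the errors
$e_i=x_i-\hat x_i$, with $e_{n+1}=0$, satisfy
\[
\dot e_i=e_{i+1}-\kappa_iL^{i-1}(e_2+\bar w_1)+w_i .
\]
Define $\Psi=(X_2,\dots,X_n,\mathcal E_2,\dots,\mathcal E_n)$ by
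\[
X_2=\frac{x_2+v}{L^\eta},\quad
X_i=\frac{x_i}{L^{i-2+\eta}}\ (i\ge3),\quad
\mathcal E_i=\frac{e_i}{L^{i-2+\eta}} .
\]
Then $u=-L^{n-1+\eta}k^T(X-\mathcal E)$ and
\begin{gather}
\dot z=-v+L^\eta X_2+\bar w_1,\label{zdot}\\
\dot\Psi=L\mathcal A\Psi-\frac{\dot L}{L}\mathcal D\Psi+F .\notag
\end{gather}
The $X_i$-component of $F$ is $w_i/L^{i-2+\eta}$, with the additional term
$\dot v/L^\eta$ for $i=2$. The $\mathcal E_i$-component is
$w_i/L^{i-2+\eta}-\kappa_iL^{1-\eta}\bar w_1$. Since $L>\Lambda\ge1$, one has
$|\dot v|\le\delta L|\dot z|$ and $|v|\le\delta\beta L^{1+\rho}$. With
$R=\|\Psi\|$, it follows that
\begin{gather*}
\|F\|\le C_0L^{1-\eta}(|\bar w|+\delta|\dot z|),\\
|\dot z|\le\delta\beta L^{1+\rho}+C_0L^\eta R+|\bar w| .
\end{gather*}

\textbf{Step 2} (Estimate of $R$.) Put $B=C_0\delta^2\beta$. By
\eqref{cdelta}, $cd_0+\delta C_0^2\le1$ and $\delta\le1$. So Lemma \ref{gains}
and \eqref{Ldot} give
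\[
\dot R\le-2LR+BL^{1+\gamma}+2C_0L^{1-\eta}|\bar w| .
\]
Also $\frac d{dt}L^\gamma\ge-c\gamma L^{1+\gamma}\ge-L^{1+\gamma}$, and therefore
\begin{equation}\label{Rdot}
\frac d{dt}(R-BL^\gamma)\le-2L(R-BL^\gamma)+2C_0L^{1-\eta}|\bar w| .
\end{equation}
By \eqref{Ldot}, $\frac d{dt}(1/L)\le1$. Hence, for $s<t$,
\[
\exp\Big(\int_s^tL\Big)\ge1+L(s)(t-s)\ge\big(L(s)(t-s)\big)^{1-\eta}.
\]
Together with $L\ge1$, this yields
\[
L(s)^{1-\eta}\exp\Big(-2\int_s^tL\Big)\le G(t-s),\quad
G(s):=s^{\eta-1}e^{-s}.
\]
The gain has now disappeared from the kernel. Integration of \eqref{Rdot} gives
\begin{equation}\label{R}
R\le BL^\gamma+J,\qquad J:=R(0)e^{-t}+2C_0\,G*|\bar w| .
\end{equation}
Here $R(0)\le C|x(0)|$, because $z(0)=0$ and $\zeta(0)=0$.

\textbf{Step 3} (Estimate of the gain.) Let $N=\max\{L,3\Lambda\}$, so that
$N(0)=3$. On the set $\{L\ge3\Lambda\}$, \eqref{Ldot} gives
$\dot N\le-\frac c2N^2$. On the set $\{L<3\Lambda\}$ one has $N=3\Lambda$, and
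\eqref{cdelta} gives
$C_0BL^{1+\rho}\le\frac12\delta\beta\Lambda^{1+\rho}$. There, by \eqref{zdot}
and \eqref{R},
\begin{align*}
\frac d{dt}|z|&\le-|v|+C_0L^\eta R+|\bar w|\\
&\le-\tfrac12\delta\beta\Lambda^{1+\rho}+\delta\beta+C_0N^\eta J+|\bar w| .
\end{align*}
Multiply this by $3\Lambda^{1-\rho}/(\varepsilon|\rho|)$ and use \eqref{dLam}.
On both sets one obtains, with constants $c_1,C_1>0$,
\begin{equation}\label{Ndot}
\dot N\le-c_1N^2+C_1N^{2-\gamma}\omega,\qquad\omega:=1+J+|\bar w| .
\end{equation}
Appendix B shows that \eqref{Ndot} implies
\begin{equation}\label{N}
N^\nu\le C(1+G*\omega).
\end{equation}
Now $G*G(s)$ is a constant multiple of $s^{2\eta-1}e^{-s}$, so it is at most
$Cs^{\eta-1}e^{-s/2}$. The convolutions of $e^{-t}$ with $G$ and with $G*G$ are
at most $Ce^{-t/2}$. Consequently $J\le CW$ and $G*\omega\le CW$, and
$N\le CW^{1/\nu}$.

\textbf{Step 4} (Conclusion.) Since $\gamma>\nu$ and $W\ge1$, \eqref{R} gives
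$R\le CW^{\gamma/\nu}$. By the definition of $\Psi$ and the formula for $u$,
\[
|x_{j+1}|+|\hat x_{j+1}|\le CL^{j-1+\eta}R+2|v|\le CW^{(j+\rho)/\nu}.
\]
This proves \eqref{est1}. Next, \eqref{est2} follows from
$|z|=\varepsilon|\Lambda^\rho-1|$ and $1\le\Lambda\le N$.

Suppose that $w$ is bounded on a finite interval $[0,T_*)$. Then
$L,\Lambda,x,\zeta,\dot z$ and $\dot\Lambda$ are bounded there. Whenever
$L-\Lambda\le\frac12$, one has $\dot L\ge c/(2(L-\Lambda))$. So $L-\Lambda$
stays away from zero. The solution thus remains in a compact subset of the
domain and can be continued.
\end{proof}

The obstruction is found in the following plant $\mathcal P_a$, $0\le a<1$. It
has the constant delay $\tau$, the initial function
$\varphi\equiv\mathbf e_1$, $f_i=0$ for all $i$, $g_i=0$ for $i\ge2$, and
\[
g_1=\min\{1,y^2(t-\tau)\}\,(1+|y(t)|)^a .
\]
Clearly $\mathcal P_a\in\mathcal G_a$. Since $0\le g_1\le y^2(t)+2y^2(t-\tau)$,
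it also satisfies H2$'$ of \cite{YZ}.

\begin{theorem}\label{th2}
Let $0\le a<1$, $1\le j\le n$, $r\ge1$, $q>0$ and $(1-a)r<m<\infty$. Suppose
that \eqref{main} fails. For every admissible controller of $\mathcal P_a$ and
every $K>0$, there are a noise satisfying H($r$) with
$\sup_tE|\xi(t)|^r\le K$ and a time $T\in(0,\tau)$ such that
\[
E\big[|y(T)|^m+|x_{j+1}(T)|^q\big]=\infty .
\]
\end{theorem}

\begin{proof}
Put $Z=|y|^m+|x_{j+1}|^q$, $b=(1-a)/2$ and $c_0=(b^{j-1}/4)^q<1$. On $[0,\tau]$
the plant reads
\[
\dot y=x_2+(1+|y|)^a\xi_1,\qquad x_2^{(j-1)}=x_{j+1}.
\]

\textbf{Step 1} (One pulse.) Let $0\le t_1<t_3\le\tau$. Let $x^0$ be the
response to zero noise, and choose $\sigma\in\{-1,1\}$ with
$\sigma x_1^0(t_1)\ge0$. Apply $\xi_1=\sigma M1_{[t_1,\infty)}$ with $M>1$. By
causality, $x(t_1)=x^0(t_1)$ for every $M$. Put
\[
\bar y(s)=(1+bMs)^{1/(1-a)},\quad\text{so that}\quad
\bar y'=\tfrac12M\bar y^a .
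\]
Define $h$ by $\bar y(h)=M^{r/m}$. Then $h\le M^{(1-a)r/m-1}/b$, which tends to
zero as $M\to\infty$. Take $M$ so large that $h<\min\{1,t_3-t_1\}$. It is
claimed that, for all sufficiently large $M$,
\begin{equation}\label{claim}
Z(t_2)>c_0M^r\quad\text{for some }t_2\in[t_1,t_1+h].
\end{equation}
Otherwise, Taylor's formula gives for $0\le s\le h$
\[
|x_2(t_1+s)|\le C+\tfrac14M^{r/q}(bs)^{j-1},
\]
with $C$ independent of $M$. Since $bMs\le\bar y^{1-a}$ and
$1\le\bar y\le M^{r/m}$,
\begin{align*}
M^{r/q}(bs)^{j-1}&\le M\bar y^a\,M^{r/q-j}\,\bar y^{\,j-1-ja}\\
&\le M\bar y^a\,M^{r/q-j+(j-1-ja)_+r/m}\le M\bar y^a .
\end{align*}
The last inequality is the failure of \eqref{main}. So
$|x_2|<\frac12M\bar y^a$ as soon as $M>4C$. The function
$\psi(s)=1+\sigma y(t_1+s)$ satisfies $\psi(0)\ge\bar y(0)$. Wherever
$\psi=\bar y$,
\[
\psi'=\sigma x_2+M\bar y^a>\bar y' .
\]
Hence $\psi\ge\bar y$ on $[0,h]$, and $Z(t_1+h)\ge(M^{r/m}-1)^m$. For large $M$
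this exceeds $c_0M^r$. The contradiction proves \eqref{claim}.

Now switch the noise off at $t_2$, that is, use the pulse
$\sigma M1_{[t_1,t_2)}$. By causality $Z(t_2)$ is unchanged. By
right-continuity, $Z>c_0M^r$ on a nondegenerate compact subinterval of
$(t_2,t_3)$. On this subinterval the pulse is already over.

\textbf{Step 2} (Nested pulses.) Start with $I_1=[0,\tau]$. Given
$I_l=[t_1,t_3]$, apply Step 1 with an amplitude $M_l$ so large that
$KM_l^{-r}\le2^{-l}$. Call the resulting pulse $\xi^{(l)}$ and the resulting
subinterval $I_{l+1}$. The pulse $\xi^{(l)}$ vanishes outside
$I_l\setminus I_{l+1}$, so the pulses have disjoint supports.

Let $\xi_1$ be equal to $\xi^{(l)}$ with probability $KM_l^{-r}$, and to zero
with the remaining probability. Let the other components of $\xi$ vanish. Each
path consists of at most one pulse, and $E|\xi(t)|^r\le K$ for every $t$. At a
point $T$ common to all the compact intervals $I_l$,
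\[
EZ(T)\ge\sum_lKM_l^{-r}\cdot c_0M_l^r=\infty .
\]
\end{proof}

\begin{remark}
For $\mathcal P_a$ the failure occurs within the first delay interval. If
instead $g_1=(1+|y|)^a$, the same proof works in every time interval. One may
then use all the intervals $[i,i+1]$, $i\ge1$, with probabilities at most
$2^{-i-l}$. This gives one noise for which $EZ$ is infinite along a sequence
of times tending to infinity.
\end{remark}

The two theorems meet exactly. For $a=\infty$, read $a=1$ in \eqref{main} and
in the restriction on $m$.

\begin{theorem}\label{th3}
Let $a\in[0,1]\cup\{\infty\}$, $1\le j\le n$, $r\ge1$, $q\ge1$ and
$(1-a)r<m<\infty$. The following statements are equivalent.\\
(i) Inequality \eqref{main} holds.\\
(ii) There is one controller \eqref{ctrl}, depending only on $n,j,a,r,m,q$,
such that for every plant in $\mathcal G_a$ and every noise satisfying H($r$)
the closed loop has a unique global solution and
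\begin{equation}\label{goal}
\sup_{t\ge0}E\big[|y(t)|^m+|x_{j+1}(t)|^q\big]<\infty .
\end{equation}
(iii) Every plant in $\mathcal G_a$ has an admissible controller for which
\eqref{goal} holds under every noise satisfying H($r$).
\end{theorem}

\begin{proof}
The controller in (ii) is admissible, so (ii) implies (iii). For $a<1$,
Theorem \ref{th2} shows that (iii) implies (i). For $a\ge1$, apply Theorem
\ref{th2} to $\mathcal P_{a'}\in\mathcal G_a$, where $a'<1$ is so close to $1$
that $a'\ge1-1/j$ and $m>(1-a')r$. It remains to deduce (ii) from (i). Below,
$C$ may depend on the plant and on $\sup_t\|\xi(t)\|_r$.

\textbf{Case 1} ($j-1-ja\le0$.) Here (i) says that $q<r/j$. Take $\rho=-\eta$
with $0<\eta<\frac13$. For any plant in $\mathcal G_\infty$, \eqref{est2}
bounds $Y$ by a deterministic constant. Hence $|w|\le C(1+|\xi|)$, and the
solution is global by Theorem \ref{th1}. Minkowski's integral inequality,
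applied to \eqref{W}, gives $\sup_t\|W(t)\|_r<\infty$. By \eqref{est1},
\begin{equation}\label{qj}
\sup_{t\ge0}E|x_{j+1}(t)|^{q_j}<\infty,\qquad q_j:=\frac{r(1-3\eta)}{j-\eta}.
\end{equation}
As $\eta\to0$, $q_j\to r/j$. So \eqref{goal} holds for small $\eta$.

\textbf{Case 2} ($j-1-ja>0$.) Define $p$ and $\lambda$ by
\[
\frac1p=\frac1r+\frac am,\qquad\lambda=\frac pm .
\]
The restriction $m>(1-a)r$ means that $\lambda<1$, and (i) becomes
\[
p/q>\lambda+j(1-\lambda).
\]
In particular $m>p>q\ge1$. Take $\rho=\lambda(1-2\eta)/(1-\lambda)$. Then
$\nu=(1-2\eta)/(1-\lambda)$, and for small $\eta$,
\[
\frac\rho\nu=\lambda,\qquad
\frac{j+\rho}{\nu}=\lambda+\frac{j(1-\lambda)}{1-2\eta}\le\frac pq .
\]
By Theorem \ref{th1}, $|y|^m+|x_{j+1}|^q\le CW^p$. With $t'=(t-\tau(t))_+$,
one also has
\begin{equation}\label{loop}
Y(t)\le C\big(W(t)^\lambda+W(t')^\lambda\big),\quad
|w|\le C(Y+Y^a|\xi|).
\end{equation}

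Fix a path, and suppose that the solution exists on a bounded interval
$[0,T_*)$. The noise is bounded there. By \eqref{W} and \eqref{loop},
$W^*(t)=\max_{[0,t]}W$ satisfies $W^*\le C'(W^*)^\lambda$, where $C'$ depends
on the path but not on $t<T_*$. Since $\lambda<1$, $W$ and $w$ are bounded.
Thus the solution is global.

Finally, let $T_l=\inf\{t:W(t)\ge l\}$ and
\[
\mu_l=\sup_{t\ge0}\|W(t)1_{\{t<T_l\}}\|_p\le l .
\]
The time $s'\le s$ is deterministic, so \eqref{loop} gives
$\|Y(s)1_{\{s<T_l\}}\|_m\le C\mu_l^\lambda$. By H\"older's inequality and the
definition of $p$,
\[
\|w(s)1_{\{s<T_l\}}\|_p\le C(1+\mu_l^\lambda).
\]
Minkowski's inequality in \eqref{W} now yields $\mu_l\le C(1+\mu_l^\lambda)$,
with $C$ independent of $l$. So the finite numbers $\mu_l$ are bounded. As
$T_l\uparrow\infty$, monotone convergence gives $\sup_tEW(t)^p<\infty$, and
\eqref{goal} follows.
\end{proof}

\begin{remark}
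The exponents have a simple meaning. A burst of size $M$ can have probability
of order $M^{-r}$, so the output may be allowed to reach $M^{r/m}$. This takes
a time of order $h=M^{(1-a)r/m-1}$. Stopping the output through $j$ integrators
in that time takes a signal of size $M^{r/m}h^{-j}$, which must be compared
with $M^{r/q}$. For $a=0$, equality in \eqref{main} is the exponent relation of
the Gagliardo--Nirenberg inequality between the $L^r$ norm of $y'$, the $L^m$
norm of $y$ and the $L^q$ norm of $y^{(j)}$ \cite{Ni}.
\end{remark}

\begin{remark}
The trade-off changes character at $a=1-1/j$. Below this value, each increase
of $m$ lowers the supremum of the attainable $q$. From this value on, the
condition is $q<r/j$ for every $m>(1-a)r$, because a larger excursion
amplifies the noise enough to cancel the time gained. In both regimes, the
equivalence of (ii) and (iii) shows that the observer costs no moments.
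\end{remark}

\section{Application 1: regulation with prescribed accuracy}
This section returns to the task posed in \cite[Section V]{YZ}: a small output
together with a mean-square bounded state.

\begin{theorem}\label{th4}
Let $\varepsilon>0$, $0<\eta<\frac13$ and $\rho=-\eta$. For every plant in
$\mathcal G_\infty$, every $r\ge1$ and every noise satisfying H($r$), the closed
loop \eqref{plant}, \eqref{ctrl} has a unique global solution, and\\
(i) $|y(t)-y(0)e^{-t}|<\varepsilon$ for all $t\ge0$ on every path;\\
(ii) \eqref{qj} holds for all $1\le j\le n$.

Moreover, admissible controllers can achieve $\sup_tE|x(t)|^2<\infty$, for all
plants in $\mathcal G_\infty$ and all noises satisfying H($r$), if and only if
$r>2(n-1)$. They can achieve $\sup_tE[|x(t)|^2+u(t)^2]<\infty$ if and only if
$r>2n$. Both equivalences remain true for the subclass defined by H2$'$ of
\cite{YZ}.
\end{theorem}

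\begin{proof}
Global existence, (i) and (ii) were obtained in Case 1 above, whose estimates
hold for every $j$ and every plant in $\mathcal G_\infty$. If $r>2(n-1)$, then
$q_1\ge\dots\ge q_{n-1}\ge2$ for small $\eta$. If $r>2n$, then also $q_n\ge2$
for small $\eta$. Conversely, let $r\le2j$, where $j=n-1$ or $j=n$. Apply
Theorem \ref{th2} with $m=q=2$ and with $a<1$ so close to $1$ that
$a\ge1-1/j$ and $(1-a)r<2$. The plant $\mathcal P_a$ satisfies H2$'$.
\end{proof}

\begin{remark}
Theorem 4 of \cite{YZ} assumes $r=4$, $\dot\tau\le\tau^*<1$ and known bounding
functions, and its error bound contains the unknown parameter and the noise
level. Statement (i) needs none of this information, and the bound holds path
by path. The mean-square estimate proved in \cite{YZ} concerns the
backstepping coordinates. By Theorem \ref{th4}, for $r=4$ and $n\ge3$ no
admissible controller gives a mean-square bound on the physical state that is
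valid at all times for the whole class. For $r=2$ the same is true already
when $n=2$, even with state feedback.
\end{remark}

\begin{remark}
The linear design of \cite[Section IV]{YZ} has $a=\frac12$ and $r=4$, and it
gives two moments to both the output and the control. The plant
$\mathcal P_{1/2}$ satisfies the growth assumption H2 made there, because
$g_1^2\le|y(t)|+|y(t-\tau)|$. For $j=n$, $q=2$ and $m>2$,
\[
\frac12+\frac{n/2-1}{m}\le\frac n4 .
\]
So, by Theorem \ref{th2}, no admissible controller can guarantee any higher
moment of the output on that class while keeping the control mean-square
bounded.
\end{remark}

\section{Application 2: stationary disturbances}
The noise in Theorem \ref{th2} is not stationary, and it depends on the
controller. The next theorem shows that, for $\mathcal G_0$ and
$\mathcal G_\infty$, these features can matter only when equality holds in
\eqref{main}. Beyond the threshold, one harmonic noise defeats every control,
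causal or not.

\begin{theorem}\label{th5}
Let $1\le j\le n$, $r\ge1$, $q\ge1$ and $K>0$. Let $f_i=0$ for all $i$ and
$g_i=0$ for $i\ge2$. Assume one of the following:\\
(a) $g_1=1$, $m>r$ and $\frac1q+\frac{j-1}{m}<\frac jr$;\\
(b) $g_1=1+y^2$, $m>0$ and $q>r/j$.\\
Then there is a stationary noise $\xi_1=M\cos(\Omega t+U)$, with random
$M,\Omega,U$ and $E|\xi_1|^r\le K$, such that every measurable global solution
of \eqref{plant} with locally integrable $u$ satisfies
\[
E\int_t^{t+1}\big(|y|^m+|x_{j+1}|^q\big)ds=\infty\quad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
In case (a), choose $r'\in(r,m)$ with $\frac1q+\frac{j-1}m\le\frac j{r'}$, and
put $\Omega=M^{1-r'/m}$. In case (b), put $r'=jq>r$ and $\Omega=M/\pi$. Let
$M=2^l$ with probability $2^{-lr'}$ for $l\ge l_0$, and $M=0$ otherwise. Let
$U$ be independent of $M$ and uniform on $[0,2\pi]$. Then $\xi_1$ is
stationary, $EM^{r'}=\infty$, and $EM^r\le K$ for large $l_0$.

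Write $[\cdot]$ for the average over a block of time. The blocks are the
periods of the noise in case (a), and groups of $j$ consecutive half-periods
of constant sign in case (b). For large $M$, disjoint blocks cover at least
half of $[t,t+1]$. It therefore suffices to prove that, on each block,
\begin{equation}\label{block}
[\,|y|^m+|x_{j+1}|^q\,]\ge M^{r'}/C .
\end{equation}

(a) Choose $\chi\in C_c^\infty(0,2\pi)$ with
$\int\chi^{(j-1)}(\vartheta)\cos\vartheta\,d\vartheta\ne0$. Let
$\vartheta=\Omega s+U$ modulo $2\pi$. Multiply $M\cos\vartheta=\dot y-x_2$ by
$\chi^{(j-1)}(\vartheta)$ and integrate by parts over a period. This gives
\[
M\le C\big(\Omega\,[\,|y|\,]+\Omega^{1-j}[\,|x_{j+1}|\,]\big).
\]
Hence $[\,|y|\,]\ge M^{r'/m}/C$, or
$[\,|x_{j+1}|\,]\ge M^{j-(j-1)r'/m}/C\ge M^{r'/q}/C$. Jensen's inequality
yields \eqref{block}.

(b) One has $\frac d{ds}\arctan y=x_2/(1+y^2)+\xi_1$. On a half-period where
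$\xi_1$ has the sign $\sigma$, its integral is $2\pi\sigma$, whereas
$\arctan y$ changes by less than $\pi$. Therefore
\[
\int\frac{-\sigma x_2}{1+y^2}\,ds>\pi
\]
over this interval of length $\pi/\Omega$. For $j=1$ this gives
$[\,|x_2|\,]\ge\Omega$. For $j\ge2$, it shows that in a block of length
$H=j\pi/\Omega$ the function $x_2$ takes $j$ values of alternating sign and of
modulus at least $\Omega$. After $j-2$ applications of the mean value theorem,
$x_j$ takes two values of opposite sign and of modulus at least
$\Omega H^{2-j}$. So for every $j$,
\[
[\,|x_{j+1}|\,]\ge\Omega H^{1-j}\ge M^j/C .
\]
Jensen's inequality again yields \eqref{block}.
\end{proof}

\section{Examples}
\textbf{Example 1:} Let $r=4$, and require a mean-square bounded control, so
that $j=n$ and $q=2$. For $n=3$ and $a=0$, condition \eqref{main} reads $m<8$.
One controller thus bounds the seventh moment of the output on all of
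$\mathcal G_0$, but the eighth cannot be guaranteed. For $n=2$ and $a=0$, every
finite $m$ is attainable. For $n=2$ and $a=\frac12$, no $m>2$ is.

\textbf{Example 2:} The plant of \cite[Example 2]{YZ} is
\[
\begin{cases}
\dot x_1=x_2+\theta_1x_{1t}^2+\theta_1x_1\xi_1,\\
\dot x_2=u+\theta_2x_1\cos x_{2t}+\theta_2x_{1t}\sin(x_2)\xi_2,
\end{cases}
\]
where $x_{it}=x_i(t-\tau(t))$. It lies in $\mathcal G_\infty$. Take
$\eta=-\rho=0.1$. Lemma \ref{gains} holds with $k_2=\kappa_2=4$,
$\|\Psi\|^2=X_2^2+4\mathcal E_2^2$ and $d_0=0.1$. One may take $C_0=12$, $c=1$
and $\delta=10^{-3}$. With $\Lambda=(1-|z|/\varepsilon)^{-10}$, the controller is
\begin{gather*}
\dot L=L^2\frac{2\Lambda-L}{L-\Lambda},\qquad
\dot\zeta=u-4L\hat x_2-4\dot Lz,\\
\hat x_2=\zeta+4Lz,\quad
u=-4L\Big(\hat x_2+\frac{\varepsilon(\Lambda^{0.9}-1)}{9000}\sgn z\Big).
\end{gather*}
For all $\theta_1,\theta_2$ and every bounded Borel delay, it keeps
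$|z|<\varepsilon$. Under H($4$), it bounds the moments of order $28/9$ of $x_2$
and of order $28/19$ of $u$. As $\eta\to0$, with the other parameters adjusted,
these orders tend to $4$ and $2$.

\textbf{Example 3:} Consider $\dot y=x_2+w_1$, $x_2^{(n-1)}=u$, $x(0)=0$, with
a bounded piecewise continuous deterministic disturbance $w_1$. By Theorem
\ref{th1} with $\rho=-\eta$, for each $\alpha>n$ there is an output feedback
such that
\[
|y|<\varepsilon,\qquad\sup|u|\le C(1+\sup|w_1|)^\alpha
\]
for all $w_1$. No admissible controller achieves this with $\alpha=n$. Indeed,
let $w_1=T/(T-t)$ up to a time $T'<T$, and let $w_1=0$ afterwards. Causality
would give $|u(t)|\le C(2T)^n(T-t)^{-n}$ for $t\le T'$, and hence
\[
|x_2(t)|\le\int_0^t(T-s)^{n-2}|u(s)|\,ds\le\frac{C(2T)^n}{T-t}.
\]
For small $T$ it follows that $\dot y\ge T/(2(T-t))$. Thus $y(T')\to\infty$ as
$T'\to T$, a contradiction.

\section{Conclusion}
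For random delay systems with output-bounded nonlinearities, the attainable
moment orders of the output and of any one other state, or of the control,
have been determined in the range $m>(1-a)r$, $q\ge1$. They are given by
\eqref{main}. Knowing the plant or measuring its whole state does not enlarge
this region.

Some cases are not settled here. They include the range $m\le(1-a)r$ for
$a<1$, and, for stationary noise, the case of equality and the classes with
$0<a\le1$. It would also be useful to treat measurement noise, and
nonlinearities that grow with the unmeasured states.

\appendices
\section{The Proof of Lemma \ref{gains}}
\begin{proof}
Let $\mu\ge2$. Choose $k$ so that the companion matrix $A_c$ has the
eigenvalues $\lambda_l=-\mu^{2l}\le-4$, $1\le l\le d$. The corresponding
eigenvectors are $(\lambda_l^i)_{1\le i\le d}$. Put
\[
Q=\big(\mu^{-(i-l)^2}\big)_{i,l},\qquad
\Delta=\diag\big((-1)^i\mu^{i^2}\big).
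\]
The entries of $T_c=\Delta Q$ are $\lambda_l^i\mu^{-l^2}$, so
$T_c^{-1}A_cT_c=\diag(\lambda_l)$. As $\mu\to\infty$, $Q$ tends to the
identity. Hence, for every fixed diagonal matrix $D'$,
\[
T_c^{-1}D'T_c=Q^{-1}D'Q\to D' .
\]

Let $\Pi$ be the permutation matrix that reverses the coordinates. Put
$\kappa=\Pi k$ and $T_o=\Pi(T_c^{-1})^T$. Then $A_o=\Pi A_c^T\Pi$, so
\begin{gather*}
T_o^{-1}A_oT_o=\diag(\lambda_l),\\
T_o^{-1}DT_o=(T_c^{-1}\Pi D\Pi T_c)^T\to\Pi D\Pi .
\end{gather*}
Both $D$ and $\Pi D\Pi$ are positive definite. Fix $\mu$ so large that
$T_c^{-1}DT_c$ and $T_o^{-1}DT_o$ have positive definite symmetric parts.
Define
\[
\|(X,\mathcal E)\|^2=|T_c^{-1}X|^2+\varsigma^2|T_o^{-1}\mathcal E|^2,
\]
where $\varsigma>0$ is at least the operator norm of
$T_c^{-1}\mathbf e_dk^TT_o$. In $\langle\mathcal A\Psi,\Psi\rangle$, the
diagonal blocks contribute at most $-4\|\Psi\|^2$, and the off-diagonal block
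contributes at most $\|\Psi\|^2$. Also
$\langle\mathcal D\Psi,\Psi\rangle\ge0$, and $d_0$ may be taken to be the
operator norm of $\mathcal D$ for $\|\cdot\|$.
\end{proof}

\section{The Proof of \eqref{N}}
\begin{proof}
By \eqref{Ndot}, the function $h=1/N$ satisfies
\[
\dot h\ge c_1-C_1h^\gamma\omega,\qquad h(0)=\tfrac13 .
\]
Fix $t$ and put $h_0=h(t)$. If $h_0>\min\{\frac16,\frac{c_1}2\}$, then $N(t)$
is bounded by a constant and there is nothing to prove. Otherwise, let $s_0$ be
the last time in $[0,t]$ at which $h=2h_0$, and put
\[
s_1=\max\{s_0,\,t-2h_0/c_1\}.
\]
On $[s_1,t]$ one has $h\le2h_0$. Integration over this interval gives
\[
C_1(2h_0)^\gamma\int_{s_1}^t\omega\ge c_1(t-s_1)+h(s_1)-h_0\ge h_0 .
\]
The last inequality holds because $h(s_1)=2h_0$ or $c_1(t-s_1)=2h_0$. For
$s\in[s_1,t)$ one has $t-s\le2h_0/c_1\le1$, and so
$G(t-s)\ge e^{-1}(2h_0/c_1)^{\eta-1}$. Consequently
\[
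(G*\omega)(t)\ge h_0^{\eta-1}h_0^{1-\gamma}/C=N(t)^\nu/C .
\]
\end{proof}

\end{document}
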